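\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\eq}{\triangleq}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\renewcommand{\epsilon}{\varepsilon}
\title{On Non-Adaptive Search for a Symmetric Hidden Hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
D'yachkov, Vorobyev, Polyanskii and Shchukin conjectured that almost all hypergraphs with $s$ edges of size $\ell$ on $t$ vertices can be learned by $s\ell\log_2t\,(1+o(1))$ non-adaptive edge-detecting queries. We obtain this as a special case of a general theorem. There is an absolute constant $\theta>0$ such that, for every vertex-transitive hypergraph with $k\le t^\theta$ vertices, the vertex set of a hidden copy is found exactly, with high probability, from $(1+o(1))\log_2M$ independent random queries. Here $M$ is the number of copies, and the number and sizes of the edges are arbitrary. For $k=t^{o(1)}$ no adaptive algorithm does asymptotically better. The theorem extends to noisy binary responses with a transitive symmetry group. It gives $O(k\log t)$ queries for all $k$, where earlier general bounds can be quadratic in $k$. The main tool is reverse hypercontractivity, applied to data that the decoder corrupts on purpose.
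\end{abstract}

\section{Introduction}
\subsection{Notations and Definitions}
We write $[k]\eq\{1,\dots,k\}$ and $J^c\eq[k]\setminus J$. The restriction of a vector $x$ to $J$ is $x_J$. Information is measured in nats, $h$ is the binary entropy function, and $\mu_p$ is the law of a vector of independent Bernoulli$(p)$ bits.

A \emph{pattern} is a function $w:\{0,1\}^k\to[0,1]$. It is \emph{transitive} if the group $\mathrm{Aut}(w)$ of coordinate permutations preserving $w$ acts transitively on $[k]$. By $P_w$ we denote the law of a \emph{sample} $(X,Y)$, where $X\sim\mu_p$ and $Y\in\{0,1\}$ satisfies $\Pr(Y=1\mid X)=w(X)$. Put
$$I=I_p(w)\eq I(X;Y).$$

Let $G$ be a hypergraph on $[k]$ with at least one edge, whose edges are non-empty and do not contain one another. It defines the pattern $w_G$, equal to $1$ on the sets containing an edge and to $0$ elsewhere. If $G$ is vertex-transitive, then $w_G$ is transitive. By continuity some $p$ gives $\E w_G=1/2$, and for this $p$ we have $I=\ln2$.

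\subsection{Statement of the problem}
A copy of a known pattern $w$ is hidden in $V=[t]$, $t>k$, by an unknown injection $\pi:[k]\to V$. The answer to a query $T\subseteq V$ is $1$ with probability $w(x)$, where $x_i=1$ if and only if $\pi(i)\in T$. Different answers are independent. For $w=w_G$ these are the usual edge-detecting queries.

The vertices of $S\eq\pi([k])$ are \emph{active}. An algorithm \emph{locates} $w$ with error $\epsilon$ if, for every $\pi$, it outputs $S$ with probability at least $1-\epsilon$. It is \emph{non-adaptive} if its queries do not depend on the answers. A \emph{$p$-random} query contains each vertex independently with probability $p$.

For a fixed $G$, a negligible number of further queries also gives the edges. For growing $G$ one can ask in general only for $S$; see Sect.~\ref{role}.

Let $\W$ be the set of distinct patterns obtained from $w$ by permuting the coordinates, and let $A\eq|\W|\le k!$. The number of copies is $M\eq\binom tkA$.

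Draw $u\in\W$ uniformly, then draw $N$ independent samples $(X_i,Y_i)$ from $P_u$, and define
$$F(N)\eq I(X_1,\dots,X_N;Y_1,\dots,Y_N).$$
The law of $Y$ does not depend on $u$, so
\begin{equation}\label{chain}
F(N)=\sum_{i=1}^N\bigl(H(Y)-H(Y_i\mid X_{\le i},Y_{<i})\bigr).
\end{equation}
By exchangeability the summands are non-decreasing, hence so is $F(N)/N$. Conditioning on $u$ gives
\begin{equation}\label{Fb}
NI-\ln A\le F(N)\le NI.
\end{equation}
Let $N^*$ be the least $N$ with $F(N)\ge\ln\binom tk$. Then
$$\ln\tbinom tk/I\le N^*\le\lceil\ln M/I\rceil .$$

Sect.~\ref{prev} reviews earlier work. In Sect.~\ref{main} we show that $N^*$ is the threshold for locating transitive patterns of polynomial size by random queries, and we deduce the conjecture of \cite{DVPS}. Sect.~\ref{role} treats unknown patterns and shows that symmetry cannot be dropped.

\section{Previous Results}\label{prev}
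Let $\F(t,s,\ell)$ be the family of hypergraphs on $[t]$ with at most $s$ edges, each of size at most $\ell$. D'yachkov et al.~\cite{DVPS} showed that two stages and $s\ell\log_2t\,(1+o(1))$ queries suffice for almost all of its members. They conjectured that one stage is enough, i.e., that the non-adaptive capacity $C^{na}(s,\ell)$ equals $1/(s\ell)$.

The case $\ell=1$ is group testing, and its capacity was found by Malyutov~\cite{M78}. Scarlett and Cevher~\cite{SC16} reached the counting bound with up to $t^{1/3}$ defectives. Coja-Oghlan et al.~\cite{CGHL} showed that for $k=\lceil t^\theta\rceil$ defectives, $0<\theta<1$, the optimal number of non-adaptive tests is asymptotically
\begin{equation}\label{gt}
\max\bigl\{\log_2\tbinom tk,\ k\ln k/\ln^22\bigr\}.
\end{equation}
Threshold group testing is analysed in \cite{HMR}, and hidden matchings, cliques and stars in \cite{ABKRS,AA}. Order-optimal designs for random graphs and random hypergraphs of fixed rank appear in \cite{LFS,ART,PT}. All these arguments use the particular form of the response.

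\subsection{General Response Functions}
For a \emph{fixed} pattern, the theory of Malyutov and Mateev~\cite{MM} gives the asymptotic number of $p$-random queries as
\begin{equation}\label{mal}
\max_{\varnothing\ne J\subseteq[k]}\frac{|J|\ln t}{I(Y;X_J\mid X_{J^c})}.
\end{equation}
Galicza and Pete~\cite{GP} deduced from Shearer's inequality that a fraction $\beta$ of the coordinates carries at most a fraction $\beta$ of the information about a transitive function. The maximum in \eqref{mal} is then attained at $J=[k]$. So for fixed $k$ our result can be assembled from known facts, and the difficulty lies in letting $k$ grow.

The obstacle is the unknown arrangement of the active vertices. The general bounds of \cite{AAS,SC17} add its cost, here up to $\ln A$, to the numerator in \eqref{mal} for every $J$. For $|J|=1$ the denominator may be of order $1/k$, which leads to order $k^2\ln k$ queries. These bounds therefore recover \eqref{mal} for all transitive patterns only when $k\ln k=o(\ln t)$. We show that a set $J$ need pay only the share $|J|/k$ of this cost.

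We borrow three further ideas. Symmetry was used to prove that codes achieve capacity in \cite{RM}. Our product statistics are those of the conditional independence tests in \cite{GHL,SMR}. Lemma~3 is a form of the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen~\cite{MOS}, which was applied to converse theorems in \cite{LHV}.

\section{Non-Adaptive Search for a Transitive Pattern}\label{main}
We first record the standard lower bounds.

\textbf{Theorem 1.}\quad\textit{Suppose that $N$ queries locate $w$ with error $\epsilon$. Put $L\eq(1-\epsilon)\ln\binom tk-\ln2$.}

\textit{(a) For any algorithm, even an adaptive one, $N\ln2\ge L$.}

\textit{(b) For independent $p$-random queries, $F(N)\ge L$.}

\textit{(c) For any non-adaptive algorithm and $k^2=o(t)$, we have $N(\max_pI_p(w)+o(1))\ge L$.}

\textbf{Proof of Theorem 1.}

Take $\pi$ uniform and condition on the randomness of the algorithm. By Fano's inequality the answers carry at least $L$ nats about $S$. This gives (a). In case (b) this information is at most the entropy of the answers minus their entropy given $S$ and the queries, which is $F(N)$.

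In case (c) it is at most $\sum_iI(\pi;Y_i)$. For a query $T$ the summand equals $h(\E w(x))-\E h(w(x))$. The law of $x$ is within total variation distance $k^2/t$ of $\mu_{|T|/t}$, and (c) follows.\qed

\medskip
Our main theorem has the same shape as \eqref{gt}.

\textbf{Theorem 2.}\quad\textit{For every $I_0>0$ there is a constant $C$ such that, for every $\epsilon\in(0,1)$, there are $c>0$ and $t_0$ with the following property. Let $t\ge t_0$ and $1\le k<t$. Let $w$ be a transitive pattern with $I_p(w)\ge I_0$, and let}
$$N\ge\max\{(1+\epsilon)N^*,\ Ck\ln(ek)\}.$$
\textit{Then $N$ independent $p$-random queries locate $w$ with error at most $t^{-c}$.}

Thus $O(k\ln t)$ queries always suffice. Since $C$ does not depend on $\epsilon$, the first term dominates when $k\le t^\theta$ for some $\theta=\theta(I_0)>0$. In this range $N^*$ is the exact threshold for $p$-random queries, by Theorem~1(b) and the monotonicity of $F(N)/N$. By \eqref{gt} the second term cannot be omitted. We do not optimize $C$, and the decoder is not claimed to be efficient.

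\textbf{Corollary 1.}\quad\textit{There is an absolute $\theta>0$ such that every vertex-transitive hypergraph with $k\le t^\theta$ vertices is located with error $o(1)$ by $(1+o(1))\log_2M$ non-adaptive queries. If $\ln A=o(k\ln t)$, in particular if $k=t^{o(1)}$, this is asymptotically optimal even among adaptive algorithms.}

For example, complete uniform hypergraphs have $A=1$. So threshold group testing meets the counting bound for $k\le t^\theta$ and every threshold between $1$ and $k$.

\textbf{Corollary 2.}\quad\textit{Let $k=t^{o(1)}$, and let $w$ be transitive with $\max_pI_p(w)$ bounded away from zero. The least number of non-adaptive queries that locate $w$ with vanishing error is $(1+o(1))\,k\ln t/\max_pI_p(w)$.}

Both corollaries follow at once from Theorems 1 and 2.

\textbf{Corollary 3.}\quad\textit{For all $s,\ell\ge1$, $C^{na}(s,\ell)=1/(s\ell)$.}

\textbf{Proof of Corollary 3.}

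All but an $o(1)$ fraction of $\F(t,s,\ell)$ consists of copies of the hypergraph with $s$ disjoint edges of size $\ell$. It is vertex-transitive, so Corollary~1 locates it. Add $\lceil\sqrt{\ln t}\rceil$ uniformly random queries. With probability $1-o(1)$ their traces include every subset of $S$, and then they reveal the edges.

By averaging, some fixed choice of all queries works for a $1-o(1)$ fraction of $\F(t,s,\ell)$. Among $m\ge2$ hypergraphs with the same answers, the decoder fails on at least $m/2$. Hence almost every member is also the only one consistent with its answers. The converse is the counting bound.\qed

\medskip
The proof of Theorem~2 rests on three lemmas.

\textbf{Lemma 1.}\quad\textit{Let $\Phi$ be a submodular function on the subsets of $[k]$ with $\Phi(\varnothing)=0$, invariant under a transitive group. Then}
$$\chi(J)\eq\Phi(J)-\tfrac{|J|}k\,\Phi([k])$$
\textit{is non-negative, and $\chi(J\cup J')\le\chi(J)+\chi(J')$.}

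\textbf{Proof of Lemma 1.}

The function $\chi$ is submodular, so its minimizers are closed under union. The largest minimizer is invariant, hence equal to $\varnothing$ or $[k]$, and $\chi$ vanishes on both. Thus $\chi\ge0$, and submodularity gives the second claim.\qed

\medskip
For any pattern $w$ put $\phi_w(B)\eq I(Y;X_B)$ under $P_w$. The coordinates of $X$ are independent, so the chain rule gives
\begin{multline}\label{sup}
\phi_w(B\cup B')+\phi_w(B\cap B')-\phi_w(B)-\phi_w(B')\\
=I(X_B;X_{B'}\mid Y,X_{B\cap B'})\ge0 .
\end{multline}
Hence the function
$$\psi_w(J)\eq I(Y;X_J\mid X_{J^c})=\phi_w([k])-\phi_w(J^c)$$
is submodular. For transitive $w$, Lemma~1 yields the bound $\phi_w(B)\le|B|I/k$ of \cite{GP}. We need a strict version with a gap independent of $k$ and $p$.

\textbf{Lemma 2.}\quad\textit{For every $I_0>0$ there are $\beta_0\in(0,1/e)$ and $c_0>0$ such that, if $w$ is transitive, $I\ge I_0$, and $\beta\eq|B|/k\in[\beta_0/2,\beta_0]$, then}
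$$\phi_w(B)\le\beta I-c_0 .$$

\textbf{Proof of Lemma 2.}

Put $\nu_0\eq\beta_0I_0^3/32$ and $c_0\eq\nu_0^4/8$, where $\beta_0$ is so small that $7\beta_0\ln(1/\nu_0)\le1/8$. Let $d\eq\beta I-\phi_w(B)$. We may assume $\phi_w(B)\ge\beta_0I_0/4$, since otherwise $d\ge\beta_0I_0/4\ge c_0$.

Write $\bar w=\E w$ and $w_B=\E[w\mid X_B]$. Let $m_+$ and $m_-$ be the positive and negative parts of $w_B-\bar w$, and let $\nu$ be their common mean. We have $I_0\le h(\bar w)\le2\sqrt{\bar w(1-\bar w)}$. Bounding relative entropy by the chi-square divergence,
$$\phi_w(B)\le\frac{\E(w_B-\bar w)^2}{\bar w(1-\bar w)}\le\frac{8\nu}{I_0^2}.$$
Therefore $\nu\ge\nu_0$.

Choose $\gamma\in\mathrm{Aut}(w)$ uniformly, and put $B'=\gamma B$ and $Z=B\cap B'$. Each coordinate lies in $Z$ with probability at most $\beta_0$. For such a random set, Shearer's inequality \cite{MT} states that
$$\E_Z\,\mathrm{KL}(Q_Z\|\mu_Z)\le\beta_0\,\mathrm{KL}(Q\|\mu)$$
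for every law $Q$ and every product law $\mu$. Take $\mu=\mu_p$, and let $Q$ have density $m_+/\nu\le1/\nu_0$. Then $z\eq\E[m_+\mid X_Z]/\nu$ satisfies
$$\E(z\ln z-z+1)\le\beta_0\ln(1/\nu_0).$$
The integrand is non-negative and exceeds $1/7$ for $z\le1/2$. So $\Pr(z\le1/2)\le1/8$. The same holds for $m_-$. Applying $\gamma^{-1}$ shows that it also holds for the two parts of $w_{B'}-\bar w$.

If $w_Z\le\bar w$, then $|w_B-w_Z|\ge m_+$. Otherwise $|w_B-w_Z|\ge m_-$. Consequently, with probability at least $1/2$ over $(\gamma,X_Z)$, both
\begin{align*}
\sigma&\eq\E\bigl[|w_B-w_Z|\bigm|X_Z\bigr],\\
\sigma'&\eq\E\bigl[|w_{B'}-w_Z|\bigm|X_Z\bigr]
\end{align*}
are at least $\nu_0/2$.

Fix $\gamma$ and $X_Z$ with this property; then $0<w_Z<1$. The pair $(X_{B\setminus Z},X_{B'\setminus Z})$ has a product law. Compare it with the law obtained by drawing $Y$ first and then drawing the two components independently given $Y$. The second law has density
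$$1+\frac{(w_B-w_Z)(w_{B'}-w_Z)}{w_Z(1-w_Z)}$$
with respect to the first. Their $L^1$ distance is therefore at least $4\sigma\sigma'\ge\nu_0^2$. By Pinsker's inequality and data processing, the mutual information of the two components given $Y$ is at least $\nu_0^4/2$.

Averaging over $(\gamma,X_Z)$, the conditional mutual information in \eqref{sup} has mean at least $\nu_0^4/4$. The left side of \eqref{sup} is at most $2\beta I-2\phi_w(B)=2d$. Hence $d\ge c_0$.\qed

\medskip
The next lemma is essentially known \cite{MOS}. We prove it for completeness.

\textbf{Lemma 3.}\quad\textit{Let $P$ be a law on a finite set, $K$ a Markov kernel, and $\tilde P=PK$. Suppose that $K(z,\cdot)\ge\alpha\tilde P$ for all $z$, where $0<\alpha<1$. Put $r=\alpha/4$, and let $K^{\otimes N}$ act independently on $N$ coordinates. Then, for every $[0,1]$-valued function $f$ of $N$ coordinates and every $\tau>0$,}
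$$P^N\{K^{\otimes N}f\le\tau\}\cdot\E_{\tilde P^N}f\le\tau^r .$$

\textbf{Proof of Lemma 3.}

By approximation assume $f>0$. Write $\|f\|_q=(\E f^q)^{1/q}$, with the expectation under $\tilde P$ for $q=r$ and under $P$ for $q=-r$. By Markov's inequality and $f^r\ge f$, it suffices to prove
$$\|K^{\otimes N}f\|_{-r}\ge\|f\|_r .$$

Let $y=\alpha+(1-\alpha)x$ and $\zeta(x)=y^{-r}+x^r$ for $x>0$. The condition $\zeta''\le0$ reads
$$(1+r)(1-\alpha)^2x^{2-r}\le(1-r)y^{2+r}.$$
The weighted AM--GM inequality, with weight $2r/(2+r)\le\alpha/4$ on the first summand of $y$, gives $y^{2+r}\ge16^r((1-\alpha)x)^{2-r}$. Also $16^r\ge(1+r)/(1-r)$ for $r\le1/4$. So $\zeta$ is concave.

Let $N=1$ and normalize $\E_{\tilde P}f=1$. Write $K=\alpha\tilde P+(1-\alpha)K'$, where $K'$ is a Markov kernel with $PK'=\tilde P$. Two applications of Jensen's inequality give
$$\E_P(Kf)^{-r}+\E_{\tilde P}f^r\le\E_P\,\zeta(K'f)\le\zeta(1)=2 .$$
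The product of the two summands is thus at most $1$, as required.

For $N>1$, let $K_1$ act on the first coordinate and $K_2$ on the rest. Denote the partial norms by the same indices. Then
\begin{align*}
\|K_1K_2f\|_{-r}&\ge\bigl\|\,\|K_2f\|_{r,1}\bigr\|_{-r,2}\\
&\ge\bigl\|K_2\|f\|_{r,1}\bigr\|_{-r,2}\ge\|f\|_r ,
\end{align*}
by the case $N=1$, the concavity of $\|\cdot\|_r$, and induction.\qed

\medskip
\textbf{Proof of Theorem 2.}

For each non-empty $J\subseteq[k]$ we build a test which rejects a candidate $k$-set when its vertices in positions $J$ are inactive. Symmetry will show that the true set passes a preliminary test on corrupted data with a small probability. Lemma~3 will turn this into a test that it passes with overwhelming probability.

For $j=|J|$ put
$$n\eq\frac{jN}k,\qquad a\eq j\ln\frac tk,\qquad b\eq j\ln\frac{ek}j .$$
Then $\binom kj\le e^b$ and $\binom tj\le e^{a+b}$. We have $N\ge F(N)\ge k\ln(t/k)$, and we take $C\ge1$. Hence
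\begin{equation}\label{n}
a\le n,\qquad n\ge\tfrac j2\ln t .
\end{equation}
Two parameters $\eta,\delta\in(0,1/5]$, depending on $j$, are chosen in Step~2.

\emph{Step 1. The statistics.}
Let $K$ be the kernel that keeps a sample with probability $1-\eta$. Otherwise it replaces the whole sample by a fresh $X\sim\mu_p$ with an independent uniform label. For $u\in\W$,
$$P_uK=P_{\tilde u},\qquad\tilde u\eq(1-\eta)u+\eta/2 .$$
Moreover $K(z,\cdot)\ge(\eta/2)P_{\tilde u}$, so Lemma~3 applies with $r=\eta/8$. The decoder can apply $K$ without knowing $u$.

Let $\bar P$ be the uniform mixture of the laws $P_{\tilde u}^N$, $u\in\W$. For a sequence of $N$ samples, let $g_i(y\mid x)$ be the probability under $\bar P$ that $Y_i=y$, given $X_i=x$ and the first $i-1$ samples. We identify $g_i$ with the pattern $g_i(1\mid\cdot)$, which is a convex combination of the patterns $\tilde u$. Let $g_{i,J}(y\mid x)$ be the $\mu_p$-average of $g_i(y\mid x)$ over $x_J$. Define
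$$\Psi(J)\eq\sum_{i=1}^N\psi_{g_i}(J),\qquad
\Lambda_J\eq\prod_{i=1}^N\frac{g_i(Y_i\mid X_i)}{g_{i,J}(Y_i\mid X_i)} .$$
Note that $0\le\Psi(J)\le N$. Both statistics are unchanged if one permutation of $[k]$ is applied to $J$ and to all the $X_i$.

\emph{Step 2. The mean of $\Psi$.}
Fix $u\in\W$, and let $\Phi(J)$ be the mean of $\Psi(J)$ under $P^N_{\tilde u}$. We choose $\eta$ and $\delta$ so that
\begin{equation}\label{mean}
\Phi(J)\ge a+5\delta n .
\end{equation}

For each fixed $\eta$, the function $\Phi$ is an average of submodular functions and is invariant under $\mathrm{Aut}(u)$. So Lemma~1 applies; let $\chi$ be as in that lemma. The value $\Phi([k])$ is the same for all $u$, hence equals the mean under $\bar P$. By \eqref{chain} it is the quantity $F(N)$ for the pattern $\tilde w$.

Passing from $w$ to $\tilde w$ amounts to flipping the labels with probability $\eta/2$. The flips have entropy $Nh(\eta/2)$, so
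\begin{equation}\label{top}
\Phi([k])\ge F(N)-Nh(\eta/2).
\end{equation}

Suppose first that $j>\beta_0k/2$. Since $F(N)/N$ is non-decreasing, $F(N)\ge(1+\epsilon)\ln\binom tk$. For $C\ge2/I_0$, \eqref{Fb} also gives $F(N)\ge I_0N/2$. Together these imply
$$F(N)\ge k\ln(t/k)+\epsilon I_0N/4 .$$
Choose $\eta$ with $h(\eta/2)\le\epsilon I_0/8$, and put $\delta=\epsilon I_0/40$. Then \eqref{mean} follows from \eqref{top} and $\chi\ge0$.

Now let $j\le\beta_0k/2$. Here the parameters must not depend on $\epsilon$. Put $c_1\eq c_0/(4\ln(1/\beta_0))$. Choose $\eta$ with $h(\eta/2)\le c_1/2$, put $\delta=c_1/10$, and let $C\ge4/c_0$.

Choose images of $J$ under $\mathrm{Aut}(u)$ one at a time, each covering at least a fraction $j/k$ of the coordinates not yet covered. This is possible by averaging over the group. Stop as soon as the uncovered set $B$ has density $\beta\le\beta_0$. Then $\beta\ge\beta_0/2$, and the number of images is $m\le2(k/j)\ln(1/\beta_0)$.

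Mutual information is convex in the channel and is not increased by noise. Hence Lemma~2, applied to the members of $\W$, gives $\phi_{g_i}(B)\le\beta I-c_0$ for every $i$ and all data. Using \eqref{Fb} and \eqref{top},
\begin{align*}
\chi(B^c)&\ge\beta\Phi([k])-N(\beta I-c_0)\\
&\ge c_0N-\ln A-Nh(\eta/2)\ge c_0N/2 .
\end{align*}
By Lemma~1, $\chi(J)\ge\chi(B^c)/m\ge c_1n$. Therefore
$$\Phi(J)=\tfrac jk\Phi([k])+\chi(J)\ge a-c_1n/2+c_1n ,$$
which is \eqref{mean}.

Put $\rho\eq\eta\delta/8\le r$. We may assume that for every $j$
\begin{equation}\label{b}
b\le\rho\delta n/4 .
\end{equation}
Indeed, in the second case $b/n\le1/C$ and $\rho\delta$ depends only on $I_0$, so it suffices to enlarge $C=C(I_0)$. In the first case \eqref{n} gives $b/n\le2\ln(2e/\beta_0)/\ln t$, so it suffices to enlarge $t_0$.

\emph{Step 3. The test on corrupted data.}
Let $\mathcal B_J$ be the event $\ln\Lambda_J\ge a+2\delta n$. We claim that for all $u\in\W$
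\begin{equation}\label{weak}
P_{\tilde u}^N(\mathcal B_J)\ge\delta e^{-b}/2 .
\end{equation}
From \eqref{mean} and $\Psi\le N$ we get
\begin{equation}\label{clock}
P_{\tilde u}^N\{\Psi(J)\ge a+4\delta n\}\ge\delta n/N\ge\delta e^{-b}.
\end{equation}

Under $\bar P$, condition on the first $i-1$ samples. Let $\xi$ be the logarithm of the $i$-th factor of $\Lambda_J$, and let $\psi=\psi_{g_i}(J)$. Then $|\xi|\le\ln(2/\eta)$, $\E\xi=\psi$ and $\E e^{-\xi}=1$. Thus
$$\psi=\E(e^{-\xi}-1+\xi)\ge(\eta/4)\,\E\xi^2 .$$
Since $\rho|\xi|\le1$, it follows that
$$\E e^{-\rho\xi}\le1-\rho\psi+\rho^2\E\xi^2\le e^{-\rho(1-\delta/2)\psi}.$$
Hence $\Lambda_J^{-\rho}e^{\rho(1-\delta/2)\Psi(J)}$ has mean at most $1$ under $\bar P$.

Let $\mathcal A_J$ be the event that $\Psi(J)\ge a+4\delta n$ while $\mathcal B_J$ fails. By \eqref{n}, $(1-\delta/2)(a+4\delta n)\ge a+3\delta n$. Markov's inequality therefore gives $\bar P(\mathcal A_J)\le e^{-\rho\delta n}$.

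The sum $\sum_{|J|=j}P^N_{\tilde u}(\mathcal A_J)$ is the same for all $u\in\W$. So it equals the corresponding sum under $\bar P$, and
$$P^N_{\tilde u}(\mathcal A_J)\le e^{b-\rho\delta n}.$$
In this way the passage from the mixture to one arrangement costs a factor $\binom kj$, not $A$. By \eqref{n} and \eqref{b}, the last bound is at most $\delta e^{-b}/2$ for large $t$. Together with \eqref{clock} this proves \eqref{weak}.

\emph{Step 4. The decoder.}
For a $k$-set $S'\subset V$, listed in increasing order, let $D(S')$ be the sequence of samples formed by the traces of the queries on $S'$ and the answers. We say that $S'$ \emph{passes test $J$} if
$$K^{\otimes N}\bigl(D(S'),\mathcal B_J\bigr)>e^{-\delta n}.$$
The decoder outputs a set that passes the tests for all non-empty $J$.

The sequence $D(S)$ has law $P_u^N$ for some $u\in\W$. By Lemma~3, \eqref{weak} and \eqref{b}, the probability that $S$ fails some test with $|J|=j$ is at most
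\begin{equation}\label{e1}
e^b\cdot2\delta^{-1}e^{b-r\delta n}\le2\delta^{-1}e^{-r\delta n/2}.
\end{equation}

Let $S'\ne S$, and let $J$ be the set of positions of $S'\setminus S$. The entries of $D(S')$ in positions $J$ are independent Bernoulli$(p)$ bits, independent of all other entries and of the answers. This remains true after corruption by $K$. Average over these entries in the samples $N,N-1,\dots,1$, in this order. Each factor of $\Lambda_J$ averages to $1$, so $\E\Lambda_J=1$ on the corrupted data.

By Markov's inequality, the corrupted data lie in $\mathcal B_J$ with probability at most $e^{-a-2\delta n}$. By the same inequality, $S'$ passes test $J$ with probability at most $e^{-a-\delta n}$. There are at most $e^{a+2b}$ sets with $|S'\setminus S|=j$. The probability that one of them passes all tests is thus at most
\begin{equation}\label{e2}
e^{2b-\delta n}\le e^{-\delta n/2}.
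\end{equation}

The pair $(\eta,\delta)$ takes at most two values, determined by $I_0$ and $\epsilon$. By \eqref{n}, the sum of \eqref{e1} and \eqref{e2} over $j\ge1$ is at most $t^{-c}$ for some $c=c(I_0,\epsilon)>0$ and all large $t$.\qed

\section{Unknown Patterns and the Role of Symmetry}\label{role}
If a constant factor is allowed, the pattern need not be known. Exact location then costs only $O(k\ln t)$ more queries than predicting the answers with some constant advantage.

\textbf{Theorem 3.}\quad\textit{Let $\mathcal C$ be a family of copies of transitive patterns with at most $k$ vertices, closed under permutations of $V$. Suppose that a learner receives $m$ independent $p$-random queries, with the answers flipped independently with probability $1/4$, and returns $g:\{0,1\}^t\to[-1,1]$. Suppose that for every member of $\mathcal C$}
$$\E_g\,\mathrm{Cov}(g(X),Y)\ge\kappa>0,$$
\textit{where $(X,Y)$ is a fresh query with its unflipped answer. Then $m+O(\kappa^{-2}k\ln(t/\kappa))$ $p$-random queries and $(t/\kappa)^{O(1)}$ runs of the learner locate every member of $\mathcal C$ with error at most $3/t$.}

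For instance, if $\mathcal C$ is finite and its patterns have variance bounded away from zero, least squares over $\mathcal C$ is such a learner with $m=O(\ln|\mathcal C|)$, by Hoeffding's inequality.

\textbf{Proof of Theorem 3.}

A \emph{run} corrupts the first $m$ samples by the kernel $K$ with $\eta=1/2$, relabels $V$ uniformly at random, and calls the learner. In the order given by the new labels, put
$$d_v\eq\E[g\mid X_{\le v}]-\E[g\mid X_{<v}].$$
Then $|d_v|\le2$, $\sum_v\E d_v^2\le1$, and $\sum_v\E[Yd_v]=\mathrm{Cov}(g,Y)$. For an inactive $v$ we have $\E[Yd_v]=0$.

Put $\lambda=\kappa/4$, $\Delta=\kappa^2/(16k)$, and
$$\Delta_v\eq\lambda\E[Yd_v]-2\lambda^2\E d_v^2\le1 .$$
The sum of $\Delta_v$ over the active vertices has mean at least $\kappa^2/8$. By transitivity and the relabelling, its terms are identically distributed. So each active $v$ has $\E\Delta_v\ge2\Delta$, whence $\Pr(\Delta_v\ge\Delta)\ge\Delta$.

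Apply Lemma~3 with $r=1/16$ and $\tau=(\Delta/t^2)^{16}$. Except with probability $t^{-2}$, the $m$ samples are such that a run gives $\Delta_v\ge\Delta$ with probability above $\tau$. Make $R=\lceil2\tau^{-1}\ln t\rceil$ independent runs on these same samples. One of them has $\Delta_v\ge\Delta$, except with total probability $2t^{-2}$.

Take $n=\lceil\Delta^{-1}\ln(Rt^4)\rceil$ further samples. Declare $v$ active if for some run
$$\Lambda_v\eq\prod_{i=1}^n\bigl(1+\lambda Y_id_v(X_i)\bigr)\ge Rt^2 .$$
An inactive $v$ has $\E\Lambda_v=1$ in every run, so it is accepted with probability at most $t^{-2}$.

For an active $v$, take the first run with $\Delta_v\ge\Delta$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, we have $\E\Lambda_v^{-1}\le e^{-n\Delta}$. Hence $\Lambda_v<Rt^2$ with probability at most $t^{-2}$. A union bound over $V$ finishes the proof.\qed

\medskip
One might hope that transitivity serves only to place the maximum in \eqref{mal} at $J=[k]$. This is false. Without symmetry, formula \eqref{mal} can be wrong by a factor of nearly $k$.

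\textbf{Theorem 4.}\quad\textit{Let $p=1/2$, $t=2k$ and $k\to\infty$. There is a $\{0,1\}$-valued pattern with $\psi_w(J)\ge(1-o(1))|J|\ln2/k$ for all $J$, such that every decoder using $N=\lfloor k^2/(40\ln k)\rfloor$ $p$-random queries has error $1-o(1)$.}

\textbf{Proof of Theorem 4.}

Let $w(x)=x_1\oplus\dots\oplus x_{k-1}\oplus R(x)$, where the values $R(x)$, $x\in\{0,1\}^k$, are independent Bernoulli$(1/k)$ bits known to the decoder. With probability $1-o(1)$, in each direction $R$ changes on a fraction $(2+o(1))/k$ of the edges of the cube. Then $\psi_w(\{k\})\ge\ln2/k$, and $\psi_w(J)\ge(1-o(1))\ln2$ for every other non-empty $J$.

Draw a list of $L=\lceil2^{k/4}\rceil$ independent uniform permutations of $[k-1]$. Let $\pi$ act on $[k-1]$ by a uniform member of the list. Let $v=\pi(k)$ be uniform among the other $k+1$ vertices.

Given $v$, the permutations and the queries define $LN$ arguments of $R$. Any two coincide with probability at most $k2^{1-k}$, so with probability $1-o(1)$ all are distinct. The list then yields $L$ independent vectors of $N$ Bernoulli$(1/k)$ values of $R$.

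Such a vector has weight at most $2N/k$ with probability $1-o(1)$. There are at most $e^{k/10}=o(L)$ vectors of such weight. So the empirical law of the $L$ vectors is within expected total variation distance $o(1)$ of the product law. Given $R$, the list and the queries, the law of the answers is therefore close, on average, to one that does not depend on $v$. Any decoder finds $v$ with probability $o(1)$, and some $R$ has both required properties.\qed

\medskip
Finally, Corollary~1 cannot promise the edges of every growing pattern. Let $G$ be the complete graph on an even number $k$ of vertices with a perfect matching removed. It is vertex-transitive. Even when $S$ is known, a query is informative only if it contains exactly two active vertices, and only $k/2$ such pairs are negative. An adaptive algorithm that finds the edges with probability $1/2$ therefore needs
$$\sum_{i\le k/2}\binom Ni\ge\tfrac12(k-1)!!,$$
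so $N=\Omega(k^2)$. By Theorem~2, the vertices of this graph are found with $O(k\ln t)$ non-adaptive queries.

The best exponent $\theta$ in Corollary~1 remains open. By \eqref{gt} it is at most $\ln2/(1+\ln2)$.

\end{document}
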